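\documentclass{amsart}
\usepackage{amsfonts,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\bv{\mathbf{v}}
\def\M{\mathbf{M}}
\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\E{\mathbf{E}}
\def\Q{\mathbf{Q}}
\def\tr{\mathrm{tr}}

\begin{document}

\title[Disintegration of the Christoffel function]
{An elementary proof of the disintegration of the Christoffel function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Lasserre's theorem that the Christoffel function
(CF) of a measure on $\R^n\times\R$ is the CF of its marginal times the CF
of a measure on the real line. The latter measure is obtained directly: its
atoms maximize a weighted Vandermonde product, and the factorization follows
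by counting zeros. Neither convex duality nor the moment problem is needed.
We also show that this measure cannot in general have mass one, contrary to
the wording of the original statement.
\end{abstract}

\maketitle

\section{Introduction}

Let $\mu$ be a measure on $\R^n\times\R$ with marginal $\phi$ on $\R^n$, and
let $\Lambda^\mu_t$ and $\Lambda^\phi_t$ be their Christoffel functions of
degree $t$. Lasserre \cite[Theorem 3.1]{disint} showed that for each $\x$
and $t$, some measure $\nu_{\x,t}$ on $\R$ satisfies
\begin{equation}
\label{eq-intro}
\Lambda^\mu_t(\x,y)\,=\,\Lambda^\phi_t(\x)\cdot\Lambda^{\nu_{\x,t}}_t(y)\,,
\quad\forall y\in\R\,.
\end{equation}
His proof has three ingredients. A specially ordered family of orthonormal
polynomials shows that $p:=\Lambda^\phi_t(\x)/\Lambda^\mu_t(\x,\cdot)$ is a
positive sum of squares. Nesterov's bijection \cite[Theorem 17.3]{nesterov}
between the interiors of the cone of sums of squares and of its dual then
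makes $1/p$ the CF of a linear functional. Finally this functional must be
represented by a measure, which is the truncated Hamburger moment problem
(see e.g. \cite{curto}). The later account \cite{survey} rests on the same
duality. In this note we prove \eqref{eq-intro} without any of the three.

\paragraph{Contribution}
(i) We construct $\nu_{\x,t}$ in one step. Choose $y_0,\ldots,y_t$ in a large
interval so as to maximize $\prod_{i<j}(y_i-y_j)^2/\prod_i p(y_i)$, and put
the mass $1/p(y_i)$ at $y_i$. If $\ell_0,\ldots,\ell_t$ are the Lagrange
polynomials of these points, then \eqref{eq-intro} reads
\begin{equation}
\label{eq-lagrange}
p\,=\,\sum_{i=0}^t p(y_i)\,\ell_i^2\,.
\end{equation}
This holds because the difference of the two sides has degree at most $2t$
and, by maximality, at least $2t+1$ zeros.

(ii) The statement in \cite{disint} calls $\nu_{\x,t}$ a \emph{probability}
measure, whereas its proof produces a Borel measure and does not examine the
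mass. We show that mass one is impossible already for the uniform
distribution on a square and $t=2$ (Proposition \ref{prop-mass}). So
``probability measure'' has to be read as ``finite positive measure''. With
this necessary correction we prove the theorem in full, for every
$\x\in\R^n$ and with no compactness assumption.

\paragraph{Related work}
The $y_i$ are weighted Fekete points. Bounding a Lagrange polynomial by
moving one such point is a classical device, and the idea of summing the
squares goes back to Fej\'er \cite{fejer}, who proved that
$\sum_i\ell_i^2\leq1$ on an interval for its unweighted Fekete points.

The closest work is that of Semmler and Wegert \cite{semmler} on Blaschke
products with prescribed critical points. Identity \eqref{eq-lagrange} is
their equation (9); they prove that suitable points exist, and relate them to
Nesterov's bijection. To do so they convert the identity, by Hermite
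interpolation, into a Lam\'e differential equation and then into equilibrium
equations for point charges. They minimize an energy with one charge fewer,
and recover the missing point by a M\"obius transformation of an associated
rational function \cite[Lemmas 3--6 and Theorem 2]{semmler}. Building on
this, Ga\'al et al. \cite{gaal} show that the corresponding configurations on
the circle have minimal energy. Thus neither the identity nor the extremal
nature of the points is new, and our bound \eqref{eq-bound} resembles one in
\cite[Lemma 6]{semmler}. What we add is a direct derivation of
\eqref{eq-lagrange} that needs none of these intermediate objects, and its
use to prove \eqref{eq-intro}.

\section{Notation, definitions and preliminary results}

\subsection{Notation and definitions}
We write $\R[\x]_t$ for the real polynomials of degree at most $t$ in
$\x=(x_1,\ldots,x_n)$, and $\bv_t(\x)$ for the column vector of their monomial
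basis, in any order. Measures are positive Borel measures, and $\delta_a$ is
the unit mass at $a$. The notation $\A\succ0$ means that $\A$ is positive
definite.

\paragraph{Moment matrix and Christoffel function}
A measure $\phi$ with finite moments up to order $2t$ has the moment matrix
$\M_t(\phi):=\int\bv_t\,\bv_t^T\,d\phi$. When $\M_t(\phi)\succ0$, its CF is
defined by
\begin{equation}
\label{eq-def}
\Lambda^\phi_t(\x)^{-1}\,:=\,\bv_t(\x)^T\,\M_t(\phi)^{-1}\,\bv_t(\x)
\,=\,\sum_i P_i(\x)^2\,,
\end{equation}
where $(P_i)$ is \emph{any} basis of $\R[\x]_t$ that is orthonormal in
$L^2(\phi)$. Indeed, if $(P_i)=\A\bv_t$ then $\A\M_t(\phi)\A^T$ is the
identity matrix, so that $\M_t(\phi)^{-1}=\A^T\A$.

\subsection{Positive polynomials and Christoffel functions}

\begin{lemma}
\label{lem-main}
Let $t\in\N$, $c>0$, and let $p\in\R[y]_{2t}$ satisfy $p(y)\geq c\,(1+y^2)^t$
on $\R$. Then there are distinct points $y_0,\ldots,y_t\in\R$ such that the
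measure $\nu:=\sum_{i=0}^t p(y_i)^{-1}\delta_{y_i}$ satisfies
$\M_t(\nu)\succ0$ and $\Lambda^\nu_t=1/p$.
\end{lemma}

\begin{proof}
\emph{Choosing the points.} Each index in $\{0,\ldots,t\}$ occurs in $t$
pairs $i<j$, and so on $\R^{t+1}$,
\begin{equation}
\label{eq-bound}
F(z_0,\ldots,z_t)\,:=\,\frac{\prod_{i<j}(z_i-z_j)^2}{\prod_i p(z_i)}
\,\leq\,\frac{1}{c^{t+1}}\,\prod_{i<j}
\frac{(z_i-z_j)^2}{(1+z_i^2)(1+z_j^2)}\,.
\end{equation}
In the last product every factor is at most $1$ by Cauchy--Schwarz, and a
factor with $\{z_i,z_j\}=\{-R,R\}$ is at most $4/R^2$. Fix $R>t$ so large
that $4/(c^{t+1}R^2)<F(0,1,\ldots,t)$, and let $(y_0,\ldots,y_t)$ maximize
the continuous function $F$ on $[-R,R]^{t+1}$. The maximum is at least
$F(0,1,\ldots,t)$, so the $y_i$ are distinct and do not include both $-R$
and $R$. Hence at least $t$ of them lie in $(-R,R)$.

\emph{Counting zeros.} Let $\ell_i(y):=\prod_{j\neq i}(y-y_j)/(y_i-y_j)$.
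Replacing $y_i$ with $y$ multiplies $F$ by $p(y_i)\,\ell_i(y)^2/p(y)$, so by
maximality
\[
p-p(y_i)\,\ell_i^2\,\geq\,0\quad\mbox{on }[-R,R]\,.
\]
This polynomial vanishes at $y_i$, and therefore does so to order at least
two if $y_i\in(-R,R)$. Each $\ell_j^2$ with $j\neq i$ also has a double zero
at $y_i$. Thus $p-\sum_j p(y_j)\,\ell_j^2$ vanishes at all $t+1$ points, and
to order at least two at $t$ of them. As its degree is at most $2t$, it is
zero. This proves \eqref{eq-lagrange}.

Finally, $\ell_i$ equals $1$ at $y_i$ and $0$ at the other points, so the
polynomials $\sqrt{p(y_i)}\,\ell_i$ form a basis of $\R[y]_t$ that is
orthonormal in $L^2(\nu)$. Hence $\M_t(\nu)\succ0$, and $\Lambda^\nu_t=1/p$
by \eqref{eq-def} and \eqref{eq-lagrange}.
\end{proof}

\section{Main result}

Fix $t\in\N$, and let $\mu$ be a measure on $\R^n\times\R$ with finite moments
up to order $2t$ and $\M_t(\mu)\succ0$. In the setting of \cite{disint} this
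holds for every $t$. The marginal $\phi$ of $\mu$ on $\R^n$ satisfies
$\M_t(\phi)\succ0$, since $\M_t(\phi)$ is a principal submatrix of
$\M_t(\mu)$.

\begin{theorem}
\label{th-main}
For every $\x\in\R^n$ there is a finite positive measure $\nu_{\x,t}$ on
$\R$, supported on $t+1$ points, such that
\begin{equation}
\label{eq-main}
\Lambda^\mu_t(\x,y)\,=\,\Lambda^\phi_t(\x)\cdot\Lambda^{\nu_{\x,t}}_t(y)\,,
\quad\forall y\in\R\,.
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq-def}, $p(y):=\Lambda^\phi_t(\x)/\Lambda^\mu_t(\x,y)$ belongs to
$\R[y]_{2t}$. Let $\lambda$ be the largest eigenvalue of $\M_t(\mu)$. As
$1,y,\ldots,y^t$ are among the entries of $\bv_t(\x,y)$,
\[
\Lambda^\mu_t(\x,y)^{-1}\,\geq\,\frac{\Vert\bv_t(\x,y)\Vert^2}{\lambda}
\,\geq\,\frac{1+y^2+\cdots+y^{2t}}{\lambda}
\,\geq\,\frac{(1+y^2)^t}{2^t\,\lambda}\,.
\]
So Lemma \ref{lem-main} applies to $p$, and its measure satisfies
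\eqref{eq-main}.
\end{proof}

\subsection{Discussion}
The proof is complete. The remainder of the note compares its conclusion with
the statements of \cite{disint}.

\paragraph{The mass of $\nu_{\x,t}$}
Multiplying a measure by a positive constant multiplies its CF by that
constant. One may therefore normalize $\nu_{\x,t}$ to a probability measure,
provided that its mass is kept as an extra factor in \eqref{eq-main}. In
general no choice of measure removes this factor.

\begin{proposition}
\label{prop-mass}
Let $\mu$ be the uniform probability measure on $[-1,1]^2$, let $t=2$, and let
$x\in\R$ with $3x^2\neq1$. Then no probability measure $\nu_{x,2}$ satisfies
\eqref{eq-main}.
\end{proposition}

\begin{proof}
The Legendre polynomials $L_0=1$, $L_1(x)=\sqrt3\,x$ and
$L_2(x)=\frac{3\sqrt5}{2}(x^2-\frac13)$ are orthonormal for $\phi$, and the
products $L_i(x)L_j(y)$, $i+j\leq2$, are orthonormal for $\mu$. With
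$k_r:=\sum_{i\leq r}L_i(x)^2$, \eqref{eq-def} gives
\begin{equation}
\label{eq-square}
\frac{\Lambda^\phi_2(x)}{\Lambda^\mu_2(x,y)}
\,=\,1+3a\,y^2+b\,\Big(y^2-\frac13\Big)^2\,,\qquad
a:=\frac{k_1}{k_2}\,,\quad b:=\frac{45}{4k_2}\,.
\end{equation}
Here $a<1$ because $L_2(x)\neq0$. Suppose that \eqref{eq-square} equals
$\Lambda^\nu_2(y)^{-1}$ for a probability measure $\nu$, with mean $m$ and
variance $s>0$. Gram--Schmidt applied to $1,y,y^2$ gives
\[
\Lambda^\nu_2(y)^{-1}\,=\,1+\frac{(y-m)^2}{s}+\beta\,(y^2+uy+w)^2\,,
\]
where $\beta>0$ and $\int(y^2+uy+w)\,d\nu=0$. Comparing the coefficients of
$y^4$, $y^3$ and $y$ yields in turn $\beta=b$, $u=0$ and $m=0$. Hence $w=-s$.
The constant terms now give $s=1/3$, and then the coefficients of $y^2$ give
$a=1$, a contradiction.
\end{proof}

For $t=0$ the CF is the total mass, so \eqref{eq-main} forces
$\nu_{\x,0}(\R)=1$. The example therefore also disproves the conjecture in
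\cite[Section 4]{disint} that $\nu_{\x,t}$ is independent of $t$.

\paragraph{The moment matrix of $\nu_{\x,t}$}
Our measure has the same moments up to order $2t$ as the one in
\cite{disint}. Indeed, suppose that $\Lambda^\nu_t=\Lambda^{\nu'}_t$, and put
$\A:=\M_t(\nu)$, $\B:=\M_t(\nu')$. Integrating
$\bv_t^T\A^{-1}\bv_t=\bv_t^T\B^{-1}\bv_t$ against $\nu'$ and $\nu$ gives
$\tr(\A^{-1}\B)=\tr(\B^{-1}\A)=t+1$. The eigenvalues $\lambda_i>0$ of
$\A^{-1/2}\B\A^{-1/2}$ thus satisfy $\sum_i(\lambda_i+\lambda_i^{-1}-2)=0$.
So they all equal $1$, and $\A=\B$.

Only the CF of degree $t$ of $\nu_{\x,t}$ enters \eqref{eq-main}, but one can
also arrange that its CFs of all degrees exist. The map sending $t+1$ atoms
and their weights to the moments of orders $0,\ldots,2t+1$ has an invertible
Jacobian at $\nu_{\x,t}$, because no nonzero element of $\R[y]_{2t+1}$ has
$t+1$ double zeros. By the inverse function theorem, one may add a small
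multiple of Lebesgue measure on $[0,1]$ and restore these moments by slightly
changing the atoms and weights.

\paragraph{Multivariate conditional}
A remark in \cite{disint} extends \eqref{eq-main} to $\y\in\R^d$, with a
linear functional in place of a measure. Counting zeros is specific to $d=1$,
and we claim no simplification of that remark. For completeness we recall the
standard log-determinant argument, which underlies \cite{nesterov}.

For fixed $\x$ one has $\bv_t(\x,\y)=\E\,\bv_t(\y)$ with $\E$ of full column
rank. So $p:=\Lambda^\phi_t(\x)/\Lambda^\mu_t(\x,\cdot)$ can be written as
$\bv_t^T\Q\,\bv_t$ with $\Q\succ0$. The positive semidefinite matrices $\Q$
that represent $p$ form a compact set, since
$\tr(\Q\,\M_t(\gamma))=\int p\,d\gamma$ for Lebesgue measure $\gamma$ on
$[0,1]^d$. Let $\Q_*\succ0$ maximize the determinant on this set.
Differentiating $\log\det$ gives $\tr(\Q_*^{-1}\B)=0$ for every symmetric $\B$
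with $\bv_t^T\B\,\bv_t\equiv0$. Hence
$\bv_t^T\B\,\bv_t\mapsto\tr(\Q_*^{-1}\B)$ is a well-defined linear functional
on $\R[\y]_{2t}$. Its moment matrix is $\Q_*^{-1}$, so its CF is $1/p$. Even
for $d=1$ this argument yields only a functional, and a moment problem must
still be solved to reach Theorem \ref{th-main}.

\section{Conclusion}

The disintegration of the Christoffel function follows from two elementary
facts: a continuous function attains its maximum on a cube, and a nonzero
polynomial has no more zeros than its degree. The proof exhibits
$\nu_{\x,t}$ as a measure on $t+1$ weighted Fekete points $y_i$, with weights
$\Lambda^\mu_t(\x,y_i)/\Lambda^\phi_t(\x)$. Its mass is determined by $\mu$,
$\x$ and $t$, and need not be one. It would be interesting to know under which
conditions this mass tends to one as $t$ grows.

\end{document}
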